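# The Price of Never Revisiting a State: Optimal Episodic Memory for Deterministic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizable episodic memory was proposed for domains in which an agent does not return to the states it has seen. We ask whether such a memory is needed there, or whether a good enough rule for updating the value function could replace it. We study environments with deterministic transitions and rewards, horizon $H$, arbitrary initial states, and optimal action values that are linear in $d$ features. An agent that stores $d$ past events, in $\tilde O(d^2H)$ bits, is near-optimal in all but $\tilde O(dH)$ episodes. Our main theorem shows that this memory size is optimal in both $d$ and $H$, up to logarithmic factors. Any agent that carries at most $c\,d^2H/L^4$ bits between episodes can be made to earn nothing for $2^L$ consecutive episodes, where $L$ may be as large as a fixed power of $\min\{d,H\}$. The bound is unconditional and holds at constant accuracy with bounded features and weights. In contrast, $\tilde O(dH)$ bits suffice when states can be revisited.

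## 1 Introduction

Episodic control keeps individual experiences and reuses them directly. It rests on the view that incremental updates to a value function absorb experience too slowly (Lengyel & Dayan, 2007; Blundell et al., 2016; Botvinick et al., 2019). Hu et al. (2021) carried this view to continuous domains, where states do not recur. Their method, GEM, keeps past trajectories and lets a parametric value function generalize across them.

The convergence theory of GEM is tabular, so it leaves the premise of the method untested. If a value function generalizes perfectly, why keep the experiences at all? Showing that one update rule is slow does not answer this, because a better rule might exist.

We answer the question for deterministic environments, the usual setting for the theory of episodic control. We model perfect generalization by assuming that $Q^*$ is linear in $d$ features. This class can be learned quickly with unlimited memory (Wen & Van Roy, 2013), and we determine how much memory fast learning takes.

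| Setting | Bits for polynomially many bad episodes |
|---|---|
| The agent is told $Q^*$ at the states it visits | $\tilde O(d)$ |
| It learns from rewards and can revisit states | $\tilde O(dH)$ |
| It learns from rewards and may never see a state again | $\tilde\Theta(d^2H)$ |

We make three contributions.

1. We prove that an agent with substantially fewer than $d^2H$ bits needs exponentially many episodes, whatever it computes (Theorem 2). An episodic memory with $d$ slots matches this size (Theorem 1).
2. We construct an exponentially long stream of exact real linear equations in which no memory-bounded reader can detect small errors (Theorem 3). This is the technical core of the lower bound.
3. We show that the requirement drops by a factor of about $d$ when states can be revisited (Theorem 4).

## 2 Preliminaries

### 2.1 Deterministic Environments with Linear Values

An environment has horizon $H$, at most $|\mathcal A|$ actions per state, and unknown deterministic transitions and rewards. States record the step number, and an episode may end early. Rewards are nonnegative and returns are at most 1. As in Wen & Van Roy (2013), the initial states form an arbitrary sequence, which we fix before learning begins.

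On reaching a state $s$, the agent observes its name and a feature $\phi(s,a)\in\mathbb R^d$ for each available action. One may regard these features as the coordinates of a continuous state.

**Definition 2.1.** The environment is *linear* if $\|\phi(s,a)\|\le1$ and, for some $\theta$ with $\|\theta\|\le\sqrt d$,
$$Q^*(s,a)=\langle\phi(s,a),\theta\rangle\quad\text{for all }s,a.$$

An episode that starts at $s_1$ is *$\epsilon$-bad* if its return is below $V^*(s_1)-\epsilon$. For $\epsilon\in(0,1)$ we write $B=H\log_2(2d)+\log_2(1/\epsilon)$.

### 2.2 Memory-Bounded Agents

**Definition 2.2.** An agent *has $S$ bits* if all that it carries from one episode to the next is a string in $\{0,1\}^S$. Within an episode it has unlimited memory and computation. It also has free access to the episode number and to a persistent random seed that is independent of the environment.

Critics, target networks, optimizer statistics and replay buffers all count toward $S$.

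## 3 Episodic Memory with $d$ Slots

### 3.1 Overview

The memory holds $d$ events. Slot $i$ contains a feature $\phi_i$, a backed-up return $R_i$ and an error bound $\rho_i$. The stored features form a basis, so the agent can evaluate a new event by writing it as a combination of old ones. The method is a finite-precision form of the exploration principle of Wen & Van Roy (2013).

### 3.2 Reading and Writing

Let $K$ be the least power of two that is at least $8d$. Let $\tau_1$ be the largest power of two that is at most $\epsilon/(4H)$, and set $\tau_{h+1}=\tau_h/K$. The agent rounds each feature coordinate toward zero to a multiple of $\tau_{H+2}$. For a rounded feature $\tilde\phi(s,a)=\sum_ic_i\phi_i$, define
$$\hat Q(s,a)=\sum_ic_iR_i,\qquad \operatorname{wid}(s,a)=\sum_i|c_i|\rho_i .$$
An action at step $h$ is *familiar* if its width is at most $\tau_h$.

> **Algorithm 1: Episodic memory with $d$ slots**
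>
> Initialize slot $i$ to $(e_i,0,d)$, where $e_i$ is the $i$th unit vector. In each episode:
>
> 1. At every step, take an unfamiliar action if one exists. Otherwise maximize $\hat Q$.
> 2. If no unfamiliar action was taken, leave the memory unchanged. Otherwise let $h$ be the last step at which one was taken, and do steps 3 and 4.
> 3. Compute $R=r_h+\max_a\hat Q(s_{h+1},a)$, rounded to a multiple of $\tau_{H+1}$. The maximum is 0 if the episode ended at step $h$.
> 4. Write $\tilde\phi(s_h,a_h)=\sum_ic_i\phi_i$. Overwrite a slot that maximizes $|c_i|\rho_i$ with $(\tilde\phi(s_h,a_h),R,4\tau_{h+1})$.

## 4 Theoretical Analysis

We first show that this memory is sufficient, and then that nothing much smaller is. Finally we identify the cause of the requirement. Complete proofs are in the Supplementary Material.

### 4.1 Sufficiency Property

**Theorem 1.** *In every linear environment, Algorithm 1 uses $O(d^2B)$ bits and has $O(dB)$ $\epsilon$-bad episodes in total.*

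### 4.2 Necessity Property

**Theorem 2 (main result).** *There is an absolute constant $c>0$ with the following property. Let $d,H,L$ be positive integers with*
$$\log_2(dH)\le L\le c\min\{d^{1/4},H^{1/3}\}.$$
*For every agent with $S\le c\,d^2H/L^4$ bits, there is a linear environment with dimension $d$, horizon $H$ and at most $32L+1$ actions such that:*

1. *every initial state has $V^*\ge3/4$;*
2. *with probability at least $1-2^{-L}$, the agent receives no reward in its first $2^L$ episodes.*

Taking $L$ to be a large multiple of $\log d$ gives the following.

**Corollary 1.** *Fix $\epsilon<3/4$, and let $d$ and $H$ be polynomially related. Keeping the expected number of $\epsilon$-bad episodes polynomial in every linear environment requires $\Omega(d^2H/\log^4d)$ bits, and $O(d^2H\log d)$ bits suffice.*

For example, take $H=d$. An agent with $O(d^2)$ bits can hold an ensemble of $d$ linear critics and a full covariance matrix at fixed precision. It still needs $2^{\Omega(d^{1/4})}$ episodes. The obstacle is not the size of the solution, since optimal play in the hard environments is described by $32L$ bits.

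The proof rests on a statement about linear equations that does not involve control.

**Definition 4.1.** An *$S$-bit reader* receives matrices $C_1,\dots,C_T$ in order and keeps $S$ bits between consecutive matrices. It may use the index, an independent persistent seed and unlimited computation. At the end it accepts or rejects.

**Theorem 3.** *Let $n$ be a sufficiently large multiple of 8. Let $L\ge1$, $N=1+4n(L+1)$, $q\ge N^3$ and $\eta=q^{-1413L-1}$. There are a random vector $x\in\mathbb R^N$ and random matrices $C_1,\dots,C_{2^L}\in\mathbb R^{N\times4n}$ such that:*

1. *$x^\top e_1=1$, and $x^\top C_k=0$ for every $k$;*
2. *$\mathbb E\|x\|^2\le N^{L+1}$ and $\mathbb E\|C_k\|_F^2\le N^2$;*
3. *if $z_k\in\mathbb R^{4n}$ are fresh independent standard Gaussian vectors, then for every reader with at most $n^2\log_2q$ bits, the acceptance probabilities on $(C_k)_k$ and on $(C_k+\eta e_1z_k^\top)_k$ differ by $O(2^LN/q)$.*

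*Proof Sketch.* We double the length of the stream $L$ times. Each doubling takes $2n$ old equations, forms $4n$ random combinations of them, and adds a fixed random pad. Anyone who holds both a new matrix and the pad can see the resulting linear dependencies. A reader may learn about the pad before and after that matrix, but only its memory connects these times. This is a communication problem with two messages, and a Fourier argument shows that two short messages cannot expose a small error. ∎

To obtain Theorem 2, we begin each episode with a search game of Weisz et al. (2022). The value left to an uninformed player shrinks exponentially during this game. Paying out that value exactly would reveal information about the game's secret, and Weisz et al. conceal it with reward noise. Our rewards must be deterministic, so we place the value behind a combination lock whose features come from Theorem 3. A large memory can read the combination from these features. A smaller memory cannot.

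### 4.3 The Role of Revisiting

**Theorem 4.** *Consider linear environments.*

1. *If all episodes start from the same state, an agent with $O(dB+dH\log|\mathcal A|)$ bits has only $\operatorname{poly}(d,B,|\mathcal A|)$ $\epsilon$-bad episodes.*
2. *If the agent is told $Q^*(s,\cdot)$ for the visited states at the end of each episode, an agent with $O(d\log(2dH/\epsilon))$ bits has at most $8dH^2/\epsilon^2$ $\epsilon$-bad episodes. This holds for arbitrary initial states.*

Part 2 says that fitting the value function takes little memory. Part 1 says that an agent that can return to a state may use the environment as its storage. The cost in Theorem 2 arises when the agent must learn from rewards and cannot return.

## 5 Related Work

**Episodic Control.** Blundell et al. (2016) and Pritzel et al. (2017) store returns and retrieve them by similarity. Hu et al. (2021) combine stored trajectories with a learned critic. These works support the benefit of memory experimentally. Theorem 2 proves a benefit over every agent with substantially less storage.

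**Linear Optimal Values.** Wen & Van Roy (2013) and Du et al. (2020) learn deterministic systems efficiently when memory is unrestricted. With stochastic rewards, Weisz et al. (2021; 2022) prove exponential lower bounds for all agents. We reuse the search game of the latter paper, with a short self-contained analysis. Our lower bound holds inside the tractable deterministic class, where the difficulty is due to memory alone. John et al. (2024) reduce the memory use of algorithms for linear MDPs, which form a different class.

**Memory-Bounded Learning.** Raz (2016) proved that parity learning needs quadratic memory or exponentially many samples. Sharan et al. (2019) proved an $\Omega(d\log\log(1/\epsilon))$ sample bound for isotropic Gaussian regression with bounded memory, and OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$. Blanchard (2024) and Yu & Blanchard (2026) prove much larger bounds for high-accuracy feasibility problems. They use layered separation oracles whose answers depend on the queried point. In Theorem 3 the equations are fixed in advance and shown in full, and in Theorem 2 the required accuracy is constant.

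**Borrowed Techniques.** Using linear equations to encrypt against bounded memory is an idea of Raz (2016). Recursive doubling is familiar from Nisan (1992). Lemma 1 is a high-moment projection estimate in the spirit of Sharan et al. (2019). Lemma 2 adapts the robustly independent vectors argument of Marsden et al. (2022). The determinant potential in Theorem 1 follows Awerbuch & Kleinberg (2004). Theorem 4 uses modular Krylov computation in the style of Wiedemann (1986), and the perceptron argument.

## 6 Conclusion

For deterministic environments with linear optimal values, efficient learning takes $\tilde\Theta(d^2H)$ bits of memory. An episodic memory with $d$ slots attains this size. Perfect generalization therefore does not remove the need to retain far more information than the value function itself contains.

The result has limits. It constrains how much an agent stores, and says nothing about the format. Its initial states are a fixed sequence, and the proof does not cover independent draws from one distribution. The hard environments also contain exponentially small differences in value, so the bound says nothing about environments with a constant action gap. We have not optimized the constants or the power of $L$.

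# Supplementary Material

All maps and families of sets are measurable, and $O(\cdot)$ hides absolute constants. We repeatedly use the fact that shifting a standard Gaussian vector by $v$ changes its law by at most $\|v\|$ in total variation.

## A Proof of Theorem 3

Throughout this section, $n$ is a sufficiently large multiple of 8, $b=4n$ and $q\ge n^3$. A *message* is a random variable with at most $q^{n^2}$ values.

### A.1 Two Things a Message Cannot Predict

The first lemma says that a message cannot localize a fresh random combination of the rows of a Gaussian matrix.

**Lemma 1.** *Let $Z\in\mathbb R^{n\times b}$ have independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma\ge1/q$. Let $\beta\in\mathbb R^b$ be independent of $Z$, and let $m$ be any message. Let $g\in\mathbb R^n$ be standard Gaussian and independent of $(Z,\beta,m)$. If every set $E_{j,g}\subset\mathbb R^b$ has volume at most $v$, then*
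$$\Pr(\beta-Z^\top g\in E_{m,g})\le q^{3n}v^{1/16}.$$

*Proof.* Put $k=n/2$ and $p_j(Z,\beta)=\Pr_g(\beta-Z^\top g\in E_{j,g})$. Take independent copies $g^1,\dots,g^k$ of $g$, and let $D_i$ be the distance of $g^i$ from the span of its predecessors. The $D_i^2$ are independent chi-square variables, each with $r\ge n/2$ degrees of freedom. Hence
$$\mathbb E D_i^{-n/4}=\frac1{(r-2)(r-4)\cdots(r-n/4)}\le1.$$

Fix $\beta$ and all the $g^i$. Given its predecessors, $Z^\top g^i$ is Gaussian with covariance $\sigma^2D_i^2I_b$. It therefore lies in a given set of volume $v$ with conditional probability at most
$$\min\{1,v(q/D_i)^{4n}\}\le v^{1/16}(q/D_i)^{n/4}.$$
Multiplying over $i$ and averaging gives $\mathbb Ep_j^k\le(v^{1/16}q^{n/4})^k$. The probability in the lemma equals $\mathbb Ep_m$, and
$$\mathbb Ep_m\le\Big(\sum_j\mathbb Ep_j^k\Big)^{1/k}\le q^{2n}v^{1/16}q^{n/4}.\qquad∎$$

The second lemma says that $Y$, together with a message about $X$, cannot localize the null vectors of $Y-X$.

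**Lemma 2.** *Let $Y$ and $qX$ be standard Gaussian matrices in $\mathbb R^{n\times b}$. Let $m$ be a message such that $(X,m)$ is independent of $Y$. Let $\nu_{m,Y}$ be a probability measure on the unit sphere of $\mathbb R^b$, and put $\lambda=q^{-1409}$. Then the event*
$$\nu_{m,Y}\{\xi:\|(Y-X)\xi\|\le\lambda\}\ge q^{-1400n}\tag{1}$$
*has probability at most $4/q$.*

*Proof.* We start with a geometric claim. Fix $X$ with $\|X\|_F\le q$, and a subspace $V$ of dimension less than $n/2$. With probability at least $1-1/q$ over $Y$, every unit $\xi$ with $\|(Y-X)\xi\|\le\lambda$ is at distance at least $q^{-3}$ from $V$.

To see this, note first that $\|Y\|_F\le q$ except with probability $4n^2/q^2\le1/(2q)$. Next, $Y-X$ maps an orthonormal basis of $V$ to independent shifted standard Gaussian vectors in $\mathbb R^n$. Each of them lies within $\sqrt n/q$ of the span of the others with probability at most $(\sqrt n/q)^{n/2}$. So, except with probability $1/(2q)$, none does. Since every $v\in V$ has a coordinate of size at least $\|v\|/\sqrt n$, we then have $\|(Y-X)v\|\ge\|v\|/q$ on $V$. A unit vector $\xi$ within $q^{-3}$ of $V$ thus satisfies
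$$\|(Y-X)\xi\|\ge\frac1{2q}-2q\cdot q^{-3}>\lambda,$$
which proves the claim.

Now fix a value $j$ of the message. Call $X$ *exposed* if $\|X\|_F\le q$ and (1), with $m=j$, has probability at least $2/q$ over $Y$. Put $k=n/2$. Independently of $X$, draw independent pairs $(Y^i,\xi^i)$ for $i\le k$, with $Y^i$ standard Gaussian and $\xi^i\sim\nu_{j,Y^i}$. Let $G$ be the event that, for every $i$,
$$\|(Y^i-X)\xi^i\|\le\lambda\quad\text{and}\quad\operatorname{dist}\big(\xi^i,\operatorname{span}(\xi^1,\dots,\xi^{i-1})\big)\ge q^{-3}.$$

If $X$ is exposed, the claim shows that each $i$ succeeds with conditional probability at least $(2/q-1/q)q^{-1400n}$. Thus
$$\Pr(G)\ge\Pr(X\text{ is exposed})\,q^{-(1400n+1)k}.$$

Conversely, fix pairs that satisfy the distance conditions. Given its predecessors, $X\xi^i$ is a spherical Gaussian in $\mathbb R^n$ with standard deviation at least $q^{-4}$ per coordinate. Thus $\Pr(G)\le(\lambda q^4)^{nk}=q^{-1405nk}$.

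It follows that $X$ is exposed with probability at most $q^{-2n^2}$. A union bound over $j$, together with $\Pr(\|X\|_F>q)\le1/q$, bounds the probability of (1) by $q^{-n^2}+1/q+2/q\le4/q$. ∎

### A.2 Two Messages Cannot Detect a Small Error

**Lemma 3.** *Let $A\in\mathbb R^{2n\times b}$, $qX\in\mathbb R^{2n\times b}$ and $g\in\mathbb R^{2n}$ be independent and standard Gaussian. For a fixed $\Delta\in\mathbb R^b$, consider messages*
$$m_1=f_1(X),\qquad m_2=f_2(m_1,\;A+X,\;A^\top g+\Delta).$$
*If $\|\Delta\|_\infty\le q^{-1411}$, the law of $(X,m_2)$ is within $O(n/q)$ in total variation of its law for $\Delta=0$.*

*Proof.* Put $Y=A+X$. At a cost of $\mathbb E\|X\|_F=O(n/q)$ in each of the two laws, we may instead take $Y$ to be standard Gaussian and independent of $(X,g)$, with $A=Y-X$.

We change $\Delta$ one coordinate at a time, absorbing the other coordinates into $f_2$. It then suffices to prove a bound of $O(1/q)$ for $\Delta=\delta e_t$ with $|\delta|\le q^{-1411}$.

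**Step 1: the conditional law of $m_2$.** Split the rows of $X$, $Y$ and $g$ into two halves, with subscripts 1 and 2. Put $w=-X_1^\top g_1$ and $A_2=Y_2-X_2$. The last argument of $f_2$ is
$$\beta=Y_1^\top g_1+w+A_2^\top g_2+\Delta .$$
Let $\Omega=[-q^2/2,q^2/2]^b$, which has volume $q^{8n}$. Since $\mathbb E\|\beta-\Delta\|^2\le16n^2$, we have $\Pr(\beta\notin\Omega)=O(1/q)$.

For each value $j$ of $m_2$, define a function on $\mathbb R^b$ by
$$F_j(v)=\Pr_{Y_1}\big(Y_1^\top g_1+v\in\Omega,\ f_2(m_1,Y,Y_1^\top g_1+v)=j\big).$$
These functions depend only on $(m_1,Y_2,g_1)$, and $\sum_jF_j\le1$. A change of variables shows that $\pi_j=\int F_j$ does not depend on $g_1$, and that $\sum_j\pi_j=q^{8n}$.

Let $\mu$ be the law of $A_2^\top g_2$ given $A_2$; it is symmetric. Given $(X,Y_2,g_1)$, the event $\{m_2=j,\ \beta\in\Omega\}$ has probability $(F_j*\mu)(w+\Delta)$. It remains to show that
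$$\mathcal D=\sum_j\big|(F_j*\mu)(w+\delta e_t)-(F_j*\mu)(w)\big|$$
has expectation $O(1/q)$. Since $\mathcal D\le2$, we may discard events of probability $O(1/q)$.

**Step 2: the density of $w$.** Let $\mathcal I=(m_1,g_1,X_2,Y_2)$, which determines $\mu$ and every $F_j$. Let $p$ be the conditional density of $w$ given $\mathcal I$. It exists because $w$ is Gaussian before we condition on the discrete variable $m_1$.

The set $\{p>q^{64n}\}$ has volume at most $q^{-64n}$. Apply Lemma 1 conditionally on $(X_2,Y_2)$, with $Z=X_1$ and offset $0$. It shows that $w$ lies in this set with probability at most $q^{-n}$. Discard that event. The remaining sub-density $\tilde p$ satisfies
$$\|\tilde p\|_\infty\le q^{64n},\qquad\|\tilde p\|_2\le q^{32n}.\tag{2}$$

**Step 3: the peaks of $F_j$.** The set $E_{j,g_1}=\{F_j>q^{1280n}\pi_j\}$ has volume at most $q^{-1280n}$. Let $F_j''$ be the restriction of $F_j$ to this set, and let $F_j'=F_j-F_j''$. Then
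$$\|F_j'\|_2^2\le q^{1280n}\pi_j^2.\tag{3}$$
Fix $(m_1,Y_2)$. Let $\bar\beta$ be independent and uniform on $\Omega$, and put $\bar m=f_2(m_1,Y,\bar\beta)$. A change of variables and Lemma 1, with $Z=Y_1$, give
$$\mathbb E_{g_1}\sum_j\|F_j''\|_1=q^{8n}\Pr\big(\bar\beta-Y_1^\top g_1\in E_{\bar m,g_1}\big)\le q^{8n+3n-80n}=q^{-69n}.\tag{4}$$

**Step 4: splitting frequencies.** Fix a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $\Lambda=q^{1410}$, and let $P$ denote convolution with $\Lambda\psi(\Lambda\,\cdot)$ in coordinate $t$. Write
$$F_j=PF_j+(I-P)F_j''+(I-P)F_j'.$$
We bound the contribution of each term to $\mathcal D$.

*First term.* Since the functions $F_j*\mu$ are nonnegative and sum to at most 1, this term contributes at most $\Lambda|\delta|\,\|\psi'\|_1=O(1/q)$.

*Second term.* By (2) and (4), its expected contribution is at most $2q^{64n}(1+\|\psi\|_1)q^{-69n}=O(1/q)$.

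*Third term.* Define a measure on $\{\xi:|\xi_t|\ge\Lambda\}$ by
$$\nu(d\xi)=(2\pi)^{-b}\sum_{j:\pi_j>0}\frac{|\widehat{F_j'}(\xi)|^2}{\pi_j}\,d\xi .$$
By (3) and Plancherel's theorem, its mass is at most $q^{1288n}$. It depends only on $(m_1,Y_2,g_1)$.

Normalize $\nu$, project it radially to the unit sphere, and apply Lemma 2 to $(X_2,Y_2,m_1)$ conditionally on $g_1$. Any $\xi$ with $\|\xi\|\ge\Lambda$ and $\|A_2\xi\|\le q$ projects to a unit vector whose image under $A_2$ has norm at most $\lambda$. So, outside an event of probability at most $4/q$ that is determined by $\mathcal I$,
$$\int e^{-\|A_2\xi\|^2}\nu(d\xi)\le q^{1288n}\big(q^{-1400n}+e^{-q^2}\big)\le2q^{-112n}.$$
Discard that event too.

We have $|\hat\mu(\xi)|^2=e^{-\|A_2\xi\|^2}$. The Fourier multiplier of $I-P$ lies in $[0,1]$ and vanishes for $|\xi_t|\le\Lambda$. Cauchy–Schwarz and Plancherel's theorem therefore give
$$\sum_j\|(I-P)F_j'*\mu\|_2\le\Big(\sum_j\pi_j\Big)^{1/2}\big(2q^{-112n}\big)^{1/2}=\sqrt2\,q^{-52n}.$$
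By (2), the expected contribution of the third term is at most $2\sqrt2\,q^{32n-52n}=O(1/q)$. ∎

### A.3 Doubling the Stream

**Construction.** Level $p$ consists of a vector $x_p$ and $2^p$ matrices $C_k^p$ of size $N_p\times b$, where $N_p=1+(p+1)b$. Every matrix $M_p$ and $A_k$ below is a fresh standard Gaussian. With $M_0\in\mathbb R^{1\times b}$, set
$$C_1^0=\begin{pmatrix}M_0\\ I_b\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\-M_0^\top\end{pmatrix}.$$
For $p\ge1$, cut each $C_k^{p-1}$ into two blocks $W_{2k-1},W_{2k}$ of $2n$ columns. With $M_p\in\mathbb R^{N_{p-1}\times b}$ and $A_k\in\mathbb R^{2n\times b}$, set
$$C_k^p=\begin{pmatrix}M_p+q^{-1}W_kA_k\\ I_b\end{pmatrix},\qquad x_p=\begin{pmatrix}x_{p-1}\\-M_p^\top x_{p-1}\end{pmatrix}.$$
We show that level $L$ satisfies the theorem.

**Properties 1 and 2.** Property 1 follows by induction, since $x_p^\top C_k^p=q^{-1}x_{p-1}^\top W_kA_k=0$. Also $\mathbb E\|x_p\|^2=(1+b)^{p+1}$. By induction,
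$$\mathbb E\|C_k^p\|_F^2\le N_{p-1}b+b+q^{-2}b^2N_{p-1}\le N_pb .$$

**Property 3.** Put $\eta_p=q^{-1413p-1}$. To *blur* a matrix at level $p$ means to add $\eta_pe_1z^\top$ for a fresh standard Gaussian $z$. Let $\varepsilon_p$ be the supremum, over readers with $n^2\log_2q$ bits, of the change in acceptance probability when all of level $p$ is blurred. The Gaussian shift bound gives $\varepsilon_0\le\sqrt b/q$.

For $p\ge1$, consider four streams:

- (i) level $p$;
- (ii) level $p$ built from the blurred level $p-1$, so that each $W_k$ becomes $W_k+\eta_{p-1}e_1g_k^\top$ with $g_k$ standard Gaussian;
- (iii) stream (ii), blurred at level $p$;
- (iv) stream (i), blurred at level $p$.

A reader of level $p-1$ can keep $M_p$, the $A_k$ and the level-$p$ blur in its seed. It can then simulate two steps of a level-$p$ reader on each matrix it receives, with no additional memory. So the passages from (i) to (ii) and from (iii) to (iv) each change the acceptance probability by at most $\varepsilon_{p-1}$.

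We pass from (ii) to (iii) one matrix at a time. Consider the step that blurs matrix $k$. Replace $M_p$ throughout the stream by $M'+q^{-1}W_kX$, where $M'$ and $qX$ are fresh standard Gaussians. This changes each of the two laws by at most
$$\mathbb E\|q^{-1}W_kX\|_F\le q^{-2}\sqrt b\,N\le1/q .$$

Now condition on the seed, on the unblurred level $p-1$, on $M'$, on all level-$p$ blur vectors $z_i$, and on $(A_i,g_i)$ for $i\ne k$. Every matrix other than the $k$th becomes a function of $X$. The upper block of the $k$th matrix is
$$M'+q^{-1}W_k(A_k+X)+q^{-1}\eta_{p-1}\,e_1\,(A_k^\top g_k+\Delta)^\top ,$$
where $\Delta=0$ without the blur and $\Delta=q^{-1412}z_k$ with it.

The reader's states just before and just after this matrix are therefore messages $m_1$ and $m_2$ as in Lemma 3. Its final answer is a function of $(X,m_2)$. Since $\|z_k\|_\infty\le q$ except with probability $b/q^2$, this step changes the acceptance probability by $O(n/q)$.

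Hence $\varepsilon_p\le2\varepsilon_{p-1}+O(2^pn/q)$, and so $\varepsilon_L=O((L+1)2^Ln/q)=O(2^LN/q)$. ∎

## B Proof of Theorem 2

### B.1 Parameters

Set
$$\ell=32L,\qquad\log_2q=\frac{H}{10^6L^2},\qquad\Gamma=q^{L+2}.$$
Let $n$ be the largest multiple of 8 with $N=1+4n(L+1)\le d/2$. If $c$ is small enough, then $n$ and $L$ exceed any given absolute constant, and
$$\ell^4\le d/2,\qquad n\ge\frac d{20L}\ge2L,\qquad q\ge2^{10L}\ge N^3,\qquad S+1\le n^2\log_2q .$$

Draw the following independently:

- the vector $x$ and the matrices $C_1,\dots,C_{2^L}$ of Theorem 3;
- a uniform secret $y\in\{\pm1\}^\ell$;
- uniform lock combinations $a^\star_{k,i}\in\{1,2\}$, for $k\le2^L$ and $i\le3L$.

### B.2 The Environment

Every state records the episode number $k$ and the step, so no state recurs in the first $2^L$ episodes. Later episodes may reuse these initial states. An episode has a search phase of $H-3L$ steps, followed by a lock of $3L$ steps. We define a function $Q$ along the way and then verify that $Q=Q^*$.

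**Search phase.** Let
$$u(t)=1-\frac t{2\ell}+\frac{t^2}{4\ell^2}.$$
On $[0,\ell]$ this function is decreasing and log-convex, with $u(0)=1$, $u(\ell/4)=57/64$ and $u(\ell)=3/4$.

A position is a triple $(\sigma,v,J)$, where $\sigma\in(0,1]$, $v\in\{\pm1\}^\ell$ and $J\subseteq\{1,\dots,\ell\}$. Every episode starts at $(1,\mathbf 1,\emptyset)$. There are two kinds of action.

- *Flip* a coordinate $i\notin J$ of $v$, and add $i$ to $J$.
- *Close* the round, which is allowed when $|J|\ge\ell/4$. This multiplies $\sigma$ by $u(|J|)$ and empties $J$.

Let $D_{\rm in}$ and $D_{\rm out}$ count the coordinates inside and outside $J$ at which $v$ differs from $y$. Define
$$U(\sigma,v,J)=\sigma\,u(|J|+D_{\rm out})\,u(D_{\rm in}).$$

If action $a$ at state $s$ produces position $s'$, put $Q(s,a)=U(s')$. If the new $v$ is at Hamming distance less than $\ell/4$ from $y$, the action is a *hit*, and the episode ends with reward $U(s')$. Otherwise the reward is 0 and play continues from $s'$. After the last search step, play moves to a lock with *prize* $U(s')$.

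Any $\ell+1$ consecutive search steps include a close. Every prize is therefore at most
$$(57/64)^{\lfloor(H-3L)/(\ell+1)\rfloor}\le2^{-H/(300L)}\le q^{-3000L}\le\frac{\eta}{q\Gamma}.\tag{5}$$

**Lock.** A lock state records the final search position. At lock step $i$ of episode $k$ there are two actions, and the correct one is $a^\star_{k,i}$. A wrong action ends the episode with no reward. The last correct action pays the prize. Let $Q$ equal the prize for correct actions and 0 for wrong ones.

**Features.** Features have two blocks, padded with zeros to dimension $d$. Search actions use only the first block, and lock actions use only the second.

For a fixed position $s'$, the value $U(s')$ is a polynomial of degree at most 4 in $y$, with values in $[0,1]$ on the whole cube. The feature of a search action that produces $s'$ is the vector of Fourier–Walsh coefficients of this polynomial. It has at most $\ell^4$ entries and does not depend on $y$. Its norm is at most 1 by Parseval's identity.

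Assign to each of the $6L$ pairs (lock step, action) in episode $k$ its own column $\mathbf c$ of $C_k$. The corresponding feature is
$$\phi(s,a)=q^{-1}\big(\mathbf c+\Gamma\,Q(s,a)\,e_1\big).\tag{6}$$

Let $\theta$ have first block $(\prod_{i\in I}y_i)_{|I|\le4}$ and second block $x/q^{L+1}$. Then $\langle\phi,\theta\rangle=Q$ in both phases, by property 1 of Theorem 3.

### B.3 The Environment Is Linear

Call the draw *valid* if $\mathbf 1$ is at distance at least $\ell/4$ from $y$, if $\|x\|\le q^{L+1}$, and if $\|C_k\|_F\le q/2$ for all $k$. By Hoeffding's and Markov's inequalities, the draw is valid with probability at least $1/2$. For a valid draw, (5) and (6) give $\|\phi\|\le1$, and $\|\theta\|^2\le\ell^4+1\le d$. We take the state space to be the set of reachable states.

Clearly $Q=Q^*$ in the lock, and the value of entering it is the prize. For the search phase, backward induction reduces the claim $Q=Q^*$ to the identity $\max_aQ(s,a)=U(s)$. We check each kind of action.

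- Flipping a coordinate at which $v$ and $y$ differ leaves $U$ unchanged.
- Flipping any other coordinate increases both arguments of $u$, so it does not increase $U$.
- Closing gives $\sigma\,u(|J|)\,u(D_{\rm in}+D_{\rm out})$. This is at most $U(s)$ by log-convexity, because $D_{\rm in}\le|J|$. Equality holds if $D_{\rm out}=0$.

If $D_{\rm out}>0$, an action of the first kind attains $U(s)$. If $D_{\rm out}=0$, then $|J|\ge D_{\rm in}\ge\ell/4$, because no hit has occurred. So closing is allowed and attains $U(s)$.

Hence $Q=Q^*$, and every initial state has value at least $u(\ell)=3/4$. Flipping the coordinates that differ from $y$ is optimal, so $y$ describes optimal play.

### B.4 A Memory-Bounded Agent Earns Nothing

Say that the agent *succeeds* if it makes a hit or opens a lock in the first $2^L$ episodes. Without success it receives no reward. We bound the probability of success over the agent's seed and the entire draw, valid or not. We do this by modifying the interaction three times.

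**First, blur the stream.** A reader can keep $y$, the combinations and the agent's seed in its own seed. On receiving $C_k$, it simulates episode $k$. Between matrices it keeps the agent's $S$ bits and one bit that records success. By Theorem 3, blurring changes the probability of success by $O(2^LN/q)$. The lock features are now
$$q^{-1}\big(\mathbf c+(\eta z+\Gamma Q)e_1\big),$$
with a fresh standard Gaussian $z$ for each feature shown.

**Second, delete the term $\Gamma Q$.** Condition on the draw and the seed. When a feature is shown, its value $Q$ is determined by the past, and $\Gamma Q/\eta\le1/q$ by (5). We couple the two interactions one feature at a time. The probability of success changes by at most $6L\,2^L/q$.

**Third, ignore hits and set all rewards to zero.** This changes nothing before the first success. So we may compute the probability of success in this last interaction, still counting any action that would have been a hit.

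The interaction is now independent of $y$, and it visits at most $2^LH\le4^L$ points $v$. By Hoeffding's inequality, the probability of a hit is at most $4^Le^{-\ell/8}\le2^{-3L}$.

Each correct lock action is now independent of everything the agent has seen before choosing at that step. So the probability of opening some lock is at most $2^L2^{-3L}$.

In the original interaction, the probability of success is therefore at most
$$O(2^LN/q)+6L\,2^L/q+2^{-3L}+2^{-2L}\le2^{-L-1}.$$
Conditioning on validity at most doubles this. Hence some valid draw has success probability at most $2^{-L}$ over the agent's seed. ∎

## C Proofs of Theorems 1 and 4

**Proof of Theorem 1.** Rounding gives $\|\tilde\phi\|\le1$ and $|\langle\tilde\phi,\theta\rangle-Q^*|\le d\tau_{H+2}\le\tau_{H+1}$. We maintain the invariant
$$|\langle\phi_i,\theta\rangle-R_i|\le\rho_i\quad\text{for all }i,$$
which holds initially. It implies that $|\hat Q-Q^*|\le2\tau_h$ for a familiar action at step $h$.

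Suppose that the algorithm writes the event from step $h$. Then either the episode ended at that step or every action at step $h+1$ was familiar. The Bellman equation and the two roundings give
$$|R-\langle\tilde\phi(s_h,a_h),\theta\rangle|\le2\tau_{h+1}+2\tau_{H+1}\le4\tau_{h+1}.$$
So the invariant is preserved.

Consider the potential $|\det(\phi_1,\dots,\phi_d)|/\prod_i\rho_i$. A write multiplies it by
$$\frac{|c_i|\rho_i}{4\tau_{h+1}}>\frac{\tau_h}{4d\tau_{h+1}}\ge2 .$$
In particular, the stored features remain a basis. The potential starts at $d^{-d}$, and Hadamard's inequality bounds it by $\tau_{H+1}^{-d}$. There are therefore $O(dB)$ writes.

In an episode with no write, every step has $V^*(s_h)-Q^*(s_h,a_h)\le4\tau_1\le\epsilon/H$. These gaps sum to $V^*(s_1)$ minus the return, so the episode is not $\epsilon$-bad. Finally, each slot holds $d+2$ numbers of $O(B)$ bits. ∎

**Proof of Theorem 4, part 1.** We simulate Algorithm 1, but store in place of each $\phi_i$ the action sequence that leads to it. The initial unit vectors need no such sequence. One real episode then retrieves any stored feature. Likewise, one real episode retrieves any feature or reward along the current simulated episode.

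After scaling by $1/\tau_{H+2}$, rounded features are integer vectors with $O(B)$-bit entries. By Cramer's rule, the coefficients $c_i$ are ratios of $O(dB)$-bit determinants with a common denominator. So $\hat Q$, the width and the slot to overwrite can be computed exactly, one determinant at a time, in $O(dB)$ bits.

To compute the determinant of such a matrix $G$, we work modulo each of the first $O(dB)$ primes $p>d$. We combine the results incrementally by the Chinese remainder theorem. Modulo $p$, Newton's identities recover $\det G$ from $\operatorname{tr}G,\dots,\operatorname{tr}G^d$. These traces take $d^2$ matrix–vector products. Each product retrieves every column once and stores two vectors modulo $p$. The workspace for one prime is $O(d\log(2dB))$ bits.

Each simulated episode thus takes $\operatorname{poly}(d,B,|\mathcal A|)$ real ones. After $O(dB)$ simulated episodes, one of them makes no write. Its action sequence is $\epsilon$-optimal, and the agent repeats it forever. ∎

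**Proof of Theorem 4, part 2.** Put $\gamma=\epsilon/(2H)$. The agent acts greedily with respect to a vector $\hat\theta$, which is initially zero. In an $\epsilon$-bad episode, some action at a visited state has $|\langle\phi,\hat\theta\rangle-Q^*|>\gamma$.

Moving $\hat\theta$ by $\pm\gamma\phi$ against this error reduces $\|\hat\theta-\theta\|^2$ by at least $\gamma^2$. Rounding each coordinate to a multiple of $\gamma^2/(6d)$ gives back at most $\gamma^2/2$. The squared distance starts at no more than $d$, so there are at most $2d/\gamma^2=8dH^2/\epsilon^2$ updates. The coordinates of $\hat\theta$ stay bounded by $2\sqrt d$, which gives the memory bound. ∎
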